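# On the Entropy of Quantized Gaussian Processes with Singular Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geiger and Koch showed that the information dimension rate of a stationary Gaussian process is the average rank of the derivative of its spectral distribution function (SDF). Their entropy estimates are accurate to a constant per sample, which leaves the case of a singular SDF unresolved. This paper replaces the additive error by a multiplicative one. Consider a Gaussian vector of any length with variances at least one and correlation coefficients at most $1-1/m^2$ in magnitude. Its entropy after undithered quantization with step $1/m$ is shown to equal, within a factor of four, a log-determinant with an optimized noise floor. For stationary processes whose autocorrelations stay away from $\pm1$, this determines the entropy of $k$ quantized samples from the SDF, up to a constant and a squared logarithm. If moreover the Rényi dimensions $d_q$ of the SDF exist and are differentiable in $q$, then this entropy is $k^{\beta+o(1)}$ with $\beta=\inf_{0<q<1}\frac{2q+(1-q)d_q}{1+q}$. Examples show that it can exceed both the rate-distortion function and the white-noise approximation by a power of $k$, and that the assumption on the correlations cannot be dropped.

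## I. Introduction

Rényi [1] defined the information dimension of a random variable (RV) through the growth of its entropy under ever finer quantization. Geiger and Koch [2], [3] carried this notion over to stationary processes. For an $L$-variate Gaussian process with SDF $F_{\mathbf X}$ and quantizer step $1/m$, they proved [3, Th. 2] that

$$\lim_{m\to\infty}\lim_{k\to\infty}\frac{H([\mathbf X_1^k]_m)}{k\log m}=\int_{-1/2}^{1/2}\operatorname{rank}F'_{\mathbf X}(\theta)\,d\theta .\tag{1}$$

They compare the quantized entropy with the rate-distortion function [3, Th. 1] and with a Gaussian log-determinant [3, Lemma 6]. Both comparisons are accurate to a constant per sample. At finite resolution, Tamir [4] gave spectral upper bounds on the entropy rate, and Magland [5] tested numerically the approximation of the quantizer by white noise of variance $1/(12m^2)$. Marco and Neuhoff [6] evaluated the conditional entropy of one quantized sample given a highly correlated one.

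If the SDF is singular, then (1) vanishes, and an error proportional to $k$ swamps the entropy. It is then natural to ask how the entropy grows with $k$, and whether the two comparisons survive at that order.

In this work, we answer both questions for processes whose autocorrelations do not approach $\pm1$ at a polynomial rate. Our main result, Theorem 1, determines the entropy of a quantized Gaussian vector with separated components up to a factor that does not depend on its length. Theorem 2 expresses the answer through the SDF, and Corollary 1 gives the growth exponent when the Rényi dimensions of the SDF are differentiable. Both comparisons turn out to fail by powers of $k$, and we find the largest possible exponent gap for the white-noise model. As side results, we treat one-bit quantization and show how much of the translation invariance of [3, Lemma 3] remains. We know of no earlier result that gives the order of these sublinear entropies.

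Several ideas are borrowed. It is known from oversampled conversion that quantization errors hide less than Gaussian noise of equal power [7], [8]. With independent dither, the balance between description length and absolute error that underlies our bounds is of the kind studied by Haussler and Opper [9]. Our optimal weights are a regularized form of $\ell_1$ Lewis weights [10]. Guarneri [11] related covariance eigenvalues to the information dimension of the spectrum. The new step is a lower bound that needs no dither and uses only the pairwise laws of the samples.

## II. Notation and Preliminaries

### A. Notation

Logarithms are natural. For $m\ge1$ we write $[x]_m\triangleq\lfloor mx\rfloor/m$, applied to vectors componentwise. The symbol $\preceq$ is the positive semidefinite order, and $\|\cdot\|$ is the Euclidean or operator norm. The vector $\mathbf G$ is standard Gaussian and independent of all other RVs. The letter $c$ denotes positive constants that may change from line to line. They are universal except in the examples.

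Let $\vartheta(x)\triangleq\sum_{j\in\mathbb Z}e^{-\pi^2j^2x^2}$. This function is decreasing, $\vartheta(1)<1.0002$, and $\vartheta(x)\le1+1/(\sqrt\pi x)$. If $f$ is a Gaussian density on $\mathbb R^d$ with covariance matrix $\succeq s^2I/2$, then Poisson summation gives, for every $\mathbf x$,

$$\Bigl|\,m^{-d}\sum_{\mathbf j\in\mathbb Z^d}f(\mathbf x+\mathbf j/m)-1\Bigr|\le\vartheta(ms)^d-1.\tag{2}$$

### B. A Log-Determinant with Optimized Noise Floor

Let $\mathbf X$ be Gaussian with covariance matrix $C$, possibly singular but with positive diagonal. For $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ with all $\gamma_t>0$, let $\mathbf Z=\mathbf X+\Gamma^{-1/2}\mathbf G$. Then $I(\mathbf X;\mathbf Z)=\frac12\log\det(I+\Gamma C)$. The error $\mathbf Y=\mathbf X-\mathsf E[\mathbf X|\mathbf Z]$ is independent of $\mathbf Z$ and has covariance matrix $V=V(\Gamma)\triangleq C(I+\Gamma C)^{-1}$. With $M=\Gamma^{1/2}C\Gamma^{1/2}$,

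$$\Gamma^{1/2}V\Gamma^{1/2}=M(I+M)^{-1},\qquad \frac{C}{1+\|M\|}\preceq V\preceq C.\tag{3}$$

**Definition 1.** For $r>0$,

$$\Psi_r(C)\triangleq\frac12\min_\Gamma\bigl\{\log\det(I+\Gamma C)+r^2\operatorname{tr}\Gamma^{-1}\bigr\}.\tag{4}$$

**Lemma 1.** The minimum in (4) is attained, and a minimizer satisfies

$$\gamma_t\sqrt{V_{tt}}=r,\qquad t=1,\dots,n.\tag{5}$$

Moreover, $\Psi_r\le\Psi_{\lambda r}\le\lambda\Psi_r$ for $\lambda\ge1$.

*Proof:* The objective diverges if any $\gamma_t$ tends to $0$ or $\infty$. Its derivative in $\gamma_t$ is $V_{tt}-r^2/\gamma_t^2$. Monotonicity in $r$ is clear. For the last inequality, replace $\Gamma$ by $\lambda\Gamma$ and use $\log(1+\lambda x)\le\lambda\log(1+x)$. ∎

By (5), the optimal noise variance $1/\gamma_t$ is $r^{-2}$ times $\gamma_tV_{tt}$. The numbers $\gamma_tV_{tt}$ add up to the effective dimension $\operatorname{tr}M(I+M)^{-1}$. Thus the noise floor drops when there are few degrees of freedom per sample.

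## III. Entropy of Quantized Gaussian Vectors

For $0<\sigma\le1$, we call $\mathbf X$ *$\sigma$-separated* if the correlation coefficient of any two distinct components is at most $1-\sigma^2$ in magnitude. Define

$$\eta\triangleq\Bigl(\frac{2-\vartheta(m)}{\vartheta(m\sigma)}\Bigr)^2 .$$

Then $\eta\ge0.4\,\sigma^2$ always, $\eta\ge0.999$ if $m\sigma\ge1$, and $\eta\to1$ as $m\to\infty$.

**Theorem 1.** Let $\mathbf X$ be a Gaussian vector with arbitrary mean, covariance matrix $C$, and variances at least one.

1. We have $H([\mathbf X]_m)\le\Psi_{5m}(C)$.
2. If $\mathbf X$ is $\sigma$-separated, then for every $r>0$
$$H([\mathbf X]_m)\ge\frac{\eta}{1+r/(\sqrt\pi m)}\,\Psi_r(C).\tag{6}$$
In particular, $H([\mathbf X]_m)\ge\sigma^2\Psi_m(C)/4$. If $m\sigma\ge1$, then
$$\tfrac14\Psi_{5m}(C)\le H([\mathbf X]_m)\le\Psi_{5m}(C).\tag{7}$$
3. Without any separation, $\sup_{\mathbf c}H([\mathbf X+\mathbf c]_m)\ge\frac14\Psi_{5m}(C)$, the supremum being over deterministic vectors.
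4. If $\mathbf X$ is $\sigma$-separated with zero mean and unit variances, then the entropy of its sign pattern lies between $\sigma^2\Psi_1(C)/4$ and $5\Psi_1(C)$.

*Proof:* See Appendix A. ∎

Since $\Psi_{5m}$ does not depend on the mean, a translation changes the entropy by at most a factor of four whenever (7) applies.

The lower bounds rest on a conditional version of Bussgang's decomposition [12], which appears without conditioning in [3, Lemma 4]. We treat three quantizers together:

- **(A)** $\mathbf Q=[\mathbf X]_m$, with $\mathbf X$ as in Part 2. Put $a=2-\vartheta(m)$, $b=\vartheta(m\sigma)^2$, $\kappa=1/(\sqrt\pi m)$.
- **(B)** $\mathbf Q=[\mathbf X+\mathbf U]_m$, where $\mathbf U$ is independent of $\mathbf X$ and uniform on $[0,1/m)^n$. Put $a=b=1$, $\kappa=1/(\sqrt\pi m)$.
- **(C)** $Q_t=\mathbf 1\{X_t\ge0\}$, with $\mathbf X$ as in Part 4. Put $a=1/\sqrt{2\pi}$, $b=1/(\pi\sigma^2)$, $\kappa=1$.

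In cases (A) and (C) we set $\mathbf U=\mathbf 0$.

**Lemma 2.** Let $\Gamma$ be arbitrary, let $\mathbf Z,\mathbf Y,V$ be as in Section II-B, and let $\mathbf R\triangleq\mathbf Q-\mathsf E[\mathbf Q|\mathbf Z,\mathbf U]$. In each case there are $a_t\ge a$ such that

$$\mathsf E[R_tY_s]=a_tV_{ts}\quad\text{for all }s,t,\tag{8}$$

$$|\mathsf E[R_sR_t]|\le b\,|V_{st}|\quad\text{for }s\ne t,\tag{9}$$

$$\mathsf E[R_t^2]\le b\bigl(V_{tt}+\kappa\sqrt{V_{tt}}\bigr).\tag{10}$$

*Proof:* Let $\mathbf X'=\mathsf E[\mathbf X|\mathbf Z]+\mathbf Y'$, where $\mathbf Y'$ is an independent copy of $\mathbf Y$. Let $\mathbf Q'$ be its quantization with the same $\mathbf U$. Then

$$\mathsf E[R_tY_s]=\mathsf E[Q_tY_s],\qquad \mathsf E[R_sR_t]=\mathsf E[Q_sQ_t]-\mathsf E[Q_sQ'_t]=\tfrac12\mathsf E[(Q_s-Q'_s)(Q_t-Q'_t)].$$

*Case (A).* Let $\mu_t=\mathsf E[X_t]$. Since $\mathsf E[Y_s|X_t]=V_{ts}(X_t-\mu_t)/C_{tt}$, equation (8) holds with

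$$a_t=\frac{\mathsf E[Q_t(X_t-\mu_t)]}{C_{tt}}=\frac1m\sum_jf_{X_t}(j/m).$$

By (2), $a_t\ge a$.

For $s\neq t$, the pairs $(X_s,X_t)$ and $(X_s,X'_t)$ have equal marginals, and their covariances are $C_{st}$ and $C_{st}-V_{st}$. For $0\le v\le1$, let $f_v$ be the Gaussian density with these marginals and covariance $C_{st}-vV_{st}$. Restrict $C$ and $V$ to the indices $s,t$, so that $\operatorname{diag}V\succeq V/2$. The covariance matrix of $f_v$ is then

$$C-vV+v\operatorname{diag}V\succeq C-V/2\succeq C/2\succeq\sigma^2I/2 .$$

By Plackett's identity [13], the derivative of a bivariate Gaussian quadrant probability with respect to the covariance is the density at the corner. Summing over all pairs of thresholds gives

$$\mathsf E[R_sR_t]=V_{st}\int_0^1m^{-2}\sum_{i,j}f_v(i/m,j/m)\,dv ,$$

and (9) follows from (2).

For (10), note that $D=X_t-X'_t$ has variance $2V_{tt}$ and is independent of the midpoint $W=(X_t+X'_t)/2$. The variance of $W$ is $C_{tt}-V_{tt}/2\ge1/2$. By (2), the fractional part of $mW$ has density at most $\vartheta(m)$. Now $m|Q_t-Q'_t|$ counts the integers in an interval of length $\ell=m|D|$ centered at $mW$. For a center that is uniform modulo one, this count has mean $\ell$ and second moment at most $\ell^2+\ell$. As $\mathsf E|D|=2\sqrt{V_{tt}/\pi}$, we get

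$$\mathsf E[R_t^2]\le\vartheta(m)\bigl(V_{tt}+\sqrt{V_{tt}}/(\sqrt\pi m)\bigr),$$

and $\vartheta(m)\le b$.

*Case (B).* The $U_t$ are independent and $\mathsf E\bigl[[x+U_t]_m\bigr]=x$. Averaging over $\mathbf U$ first gives $\mathsf E[Q_tY_s]=V_{ts}$ and, for $s\ne t$, $\mathsf E[R_sR_t]=V_{st}$. The counting argument applies with an exactly uniform center.

*Case (C).* Repeat case (A) with the single threshold $0$. We have $a_t=1/\sqrt{2\pi}$ and $f_v(0,0)\le1/(\pi\sigma^2)$. Finally, $\mathsf E[R_t^2]=\frac12\Pr(|W|\le|D|/2)\le\sqrt{V_{tt}}/\pi$. ∎

## IV. Entropy of Quantized Gaussian Processes

Let $\{\mathbf X_t\}$ be a stationary, $L$-variate Gaussian process whose components have unit variance and autocovariance functions $K_{X_i}$. Let $F$ be the probability measure on $[-1/2,1/2)$ defined by $\frac1L\operatorname{tr}F_{\mathbf X}$. For $L=1$, let $C_k$ be the covariance matrix of $X_1^k$.

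Divide $[-1/2,1/2)$ into $k$ *bins* of width $1/k$, with $F$-masses $p_1,\dots,p_k$. Define

$$N_{k,m}\triangleq\min_{\mathcal J\subseteq\{1,\dots,k\}}\Bigl\{|\mathcal J|+mk\Bigl(\sum_{j\notin\mathcal J}p_j\Bigr)^{1/2}\Bigr\},\qquad S_k(y)\triangleq\sum_{j=1}^k\min\{1,yp_j\}.$$

Roughly, $N_{k,m}$ is the least number $N$ of bins that capture all but $(N/mk)^2$ of the power. Clearly $1\le N_{k,m}\le k$. Since $S_k(y)=\min_{\mathcal J}\{|\mathcal J|+y\sum_{j\notin\mathcal J}p_j\}$, we have

$$N_{k,m}\le\inf_{y>0}\bigl\{S_k(y)+m^2k^2/y\bigr\}\le2N_{k,m}.\tag{11}$$

Finally, let $\sigma_k^2\triangleq1-\max_i\max_{0<\tau<k}|K_{X_i}(\tau)|$, with $\sigma_1=1$. We have $\inf_k\sigma_k>0$ whenever $\limsup_\tau|K_{X_i}(\tau)|<1$ for all $i$, and hence for every mixing process.

**Theorem 2.** For all $k$ and $m$,

$$\frac{\sigma_k^2}{80L}\,N_{k,m}\le H([\mathbf X_1^k]_m)\le cL^{3/2}N_{k,m}\log^2(emk).\tag{12}$$

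For zero-mean processes, the entropy of the signs obeys the same bounds with $m=1$.

*Proof:* Suppose first that $L=1$, and write $N=N_{k,m}$. Lemma 3 in Appendix B gives two estimates:

$$\log\det(I+\Gamma C_k)\ge S_k(y)/10,\qquad y=k^2/\operatorname{tr}\Gamma^{-1},\tag{13}$$

$$\log\det(I+\gamma C_k)\le c\,S_k(y)\log^2(ey),\qquad y=\gamma k\ge1.\tag{14}$$

By (13) and (11),

$$\Psi_m(C_k)\ge N/20.\tag{15}$$

The lower bounds now follow from Parts 2 and 4 of Theorem 1. For the upper bound, take $\Gamma=\gamma I$ with $y=\gamma k=m^2k^2/N$. The optimal $\mathcal J$ shows that $S_k(y)\le N$, so (14) yields $\Psi_{5m}(C_k)\le cN\log^2(emk)$.

For general $L$, the joint entropy lies between the maximum and the sum of the component entropies. The numbers $N^{(i)}$ of the component processes satisfy $N\le\sum_iN^{(i)}$ and $N^{(i)}\le\sqrt L\,N$. ∎

The Rényi dimension of order $q\in(0,1)$ of $F$ is $d_q\triangleq\chi(q)/(1-q)$, where

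$$\chi(q)\triangleq\lim_{k\to\infty}\frac{\log\sum_jp_j^q}{\log k}.$$

**Corollary 1 (Growth Exponent).** Suppose that $\sigma_k=k^{-o(1)}$, and that $d_q$ exists and is differentiable on $(0,1)$. Then, for every fixed $m$,

$$\lim_{k\to\infty}\frac{\log H([\mathbf X_1^k]_m)}{\log k}=\beta\triangleq\inf_{0<q<1}\frac{2q+(1-q)d_q}{1+q}.\tag{16}$$

*Proof:* By Lemma 4 in Appendix B, for $x>0$,

$$S_k(k^x)=k^{\psi(x)+o(1)},\qquad\psi(x)\triangleq\inf_{0<q<1}\{qx+\chi(q)\}.\tag{17}$$

The definition of $\beta$ gives $\beta\le1$ and $\psi(2-\beta)=\beta$. Hence both terms in (11) are $k^{\beta+o(1)}$ at $y=k^{2-\beta}$. One term is nondecreasing in $y$ and the other is decreasing, so $N_{k,m}=k^{\beta+o(1)}$. Apply (12). ∎

For thin, evenly spread spectra, Theorem 1 also identifies the leading constant as $m\to\infty$.

**Corollary 2 (Asymptotic Equality).** Let $L=1$ and $\sigma=\inf_k\sigma_k>0$. Let $n_k$ be the number of bins of positive mass. Suppose that, for some $A,\varepsilon>0$ and all large $k$, we have $n_k\le k^{1-\varepsilon}$ and $\max_jp_j\le A/n_k$. Then, for every $m$,

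$$\eta\le\liminf_{k\to\infty}\frac{H([X_1^k]_m)}{\Psi_1(C_k)}\le\limsup_{k\to\infty}\frac{H([X_1^k]_m)}{\Psi_1(C_k)}\le1.\tag{18}$$

*Proof:* It suffices to show that $\Psi_{r'}(C_k)/\Psi_r(C_k)\to1$ for fixed $r<r'$. Then (18) follows from Parts 1 and 2 of Theorem 1 by letting $r\downarrow0$.

Let $\Gamma$ be optimal for $r$, and let $P=M(I+M)^{-1}$. By (3) and (5), $\gamma_*=\max_t\gamma_t$ satisfies $r^2/\gamma_*^2\ge1/(1+\gamma_*k)$, so $\gamma_*=O(k)$. Apply Lemma 3(b) to the occupied bins, with $\ell=o(\log k)$ chosen so that $2^\ell/\ell!\le1/k$. All but $\ell n_k$ eigenvalues of $M$ then sum to $O(1)$, so $\operatorname{tr}P=o(n_k\log k)$. Using $\lambda\Gamma$ in (4) with $\lambda=(r'/r)^2$ gives

$$0\le2\Psi_{r'}-2\Psi_r\le\log\det\bigl(I+(\lambda-1)P\bigr)=o(n_k\log k).$$

It remains to bound $\Psi_r$ from below. By (5), $r^2\operatorname{tr}\Gamma^{-1}=\operatorname{tr}P=o(k)$. So, for large $k$, at least half of the $\gamma_t$ are at least one. The corresponding principal submatrix of $C_k$ has trace at least $k/2$. By Lemma 3(a), its norm is at most $\Lambda=8Ak/n_k$. Concavity of the logarithm gives

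$$2\Psi_r\ge\frac{k}{2\Lambda}\log(1+\Lambda)\ge\frac{n_k}{16A}\log(1+8Ak^\varepsilon).$$

The ratio therefore tends to one. ∎

## V. Comparison with Rate Distortion and White Noise

In this section $L=1$ and $m$ is fixed. We compare $H_k\triangleq H([X_1^k]_m)$ with two quantities:

- the rate-distortion function $R_k$ of $X_1^k$ at a fixed positive mean-squared error per sample;
- the white-noise approximation $I_k\triangleq\frac12\log\det(I+12m^2C_k)$.

By (13) and (14), $I_k$ equals $S_k(k)$ up to a factor $k^{o(1)}$.

**Corollary 3.** If $I_k\le k^{\alpha+o(1)}$ with $0\le\alpha\le1$, then $H_k\le k^{2\alpha/(1+\alpha)+o(1)}$. No separation is needed.

*Proof:* Let $y=k^{2/(1+\alpha)}$ and $k'=k\lceil y/k\rceil$. Splitting bins cannot decrease $S_k(y)$, so $S_k(y)\le S_{k'}(k')\le y^{\alpha+o(1)}$. Now use (11) and (12). ∎

**Example 1 (Three Different Exponents).** Let $F$ be the law of $\sum_{i\ge1}\epsilon_i3^{-i}$. Here the $\epsilon_i$ are independent and take the values $-1,0,1$ with probabilities $p,1-2p,p$, where $0<p\le1/2$. Then

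$$K_X(\tau)=\prod_{i\ge1}\bigl(1-2p+2p\cos(2\pi\tau3^{-i})\bigr).$$

For $\tau\ne0$ one factor equals $1-3p$, so $\sigma_k^2\ge1-|1-3p|>0$. Moreover, $\chi(q)=\log_3(2p^q+(1-2p)^q)$. This is exact when $k$ is a power of $3$, and comparing bins with triadic intervals of similar length extends it to all $k$. Hence $H_k=k^{\beta+o(1)}$ and $I_k=k^{\psi(1)+o(1)}$.

To bound $R_k$, let $d_1=-\chi'(1)$ and $x>d_1$, so that $\psi(x)<x$. The test channel with $\Gamma=\gamma I$, $\gamma=k^{x-1}$, has rate $k^{\psi(x)+o(1)}$. Its total distortion is $\operatorname{tr}V\le\gamma^{-1}\log\det(I+\gamma C_k)=o(k)$. Thus $R_k\le k^{d_1+o(1)}$. For $p=1/10$, the three exponents are

$$d_1\approx0.582,\qquad\psi(1)\approx0.885,\qquad\beta\approx0.921 .$$

For $p=1/2$, $F$ is the Cantor measure and Corollary 2 applies. In this case $\eta>0.97$ already at $m=1$.

**Example 2 (The Largest Gap).** Fix $s>1$, let $w_i$ be proportional to $i^{-s}$ with $\sum_iw_i=1$, and let

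$$X_t=\sum_{i\ge1}\sqrt{w_i}\,\bigl(A_i\cos2\pi\theta_it+B_i\sin2\pi\theta_it\bigr),\tag{19}$$

with independent standard Gaussian $A_i,B_i$. Draw the frequencies $\theta_i$ once, independently and uniformly. We claim that, for almost every draw,

$$R_k=O(1),\qquad I_k\le k^{1/s+o(1)},\qquad H_k=k^{2/(s+1)+o(1)}.$$

Thus Corollary 3 is tight for every $\alpha=1/s\in(0,1)$.

The first claim follows by truncating (19) and quantizing finitely many coefficients. The second follows from $S_k(k)\le2\sum_i\min\{1,kw_i\}$. Corollary 3 then bounds $H_k$ from above.

For the lower bound, let $J=\lceil k^{2/(s+1)}\rceil$. The probability that $\theta_1,\dots,\theta_J$ occupy fewer than $J/2$ bins is at most $2^J(J/k)^{J/2}$, which is summable in $k$. So, for large $k$, every $\mathcal J$ with $|\mathcal J|\le J/4$ misses mass at least $cJ^{1-s}$. Hence

$$N_{k,m}\ge ck^{2/(s+1)}.\tag{20}$$

It remains to check separation. Fix $\ell$. The probability that all of $2\tau\theta_1,\dots,2\tau\theta_\ell$ lie within $\tau^{-2/\ell}$ of an integer is at most $2^\ell\tau^{-2}$. Since $1-|K_X(\tau)|\ge\sum_iw_i(1-|\cos2\pi\tau\theta_i|)$, the Borel–Cantelli lemma gives $\sigma_k^2\ge ck^{-4/\ell}$ with a constant depending on $\ell$ and on the draw. As $\ell$ is arbitrary, $\sigma_k=k^{-o(1)}$, and (12) applies.

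**Example 3 (Separation Cannot Be Dropped).** In (19), take $s=4$ and $\theta_i=i\theta_1$ modulo one, where $\theta_1$ is the golden ratio. The first $J$ frequencies are at mutual distance at least $c/J$, so (20) still holds. By Part 3 of Theorem 1 and (15),

$$\sup_{\mathbf c}H([X_1^k+\mathbf c]_m)\ge ck^{2/5}.$$

Nevertheless, $H_k=O(\log k)$.

Indeed, $X_t=\phi(\theta_1t)$ for a 1-periodic Gaussian process $\phi$ with $\mathsf E(\phi(x)-\phi(x'))^2\le c|x-x'|^2$. Sort the $k$ points $\theta_1t$ modulo one. Let $\xi_2,\dots,\xi_k$ be the integer increments of $\lfloor m\phi\rfloor$ between neighbors. For large $k$, all gaps are small enough that neighbors are nonnegatively correlated. The midpoint argument in the proof of Lemma 2 then bounds $\mathsf E|\xi_i|$ by $cm$ times the gap, so $\sum_i\mathsf E|\xi_i|\le cm$.

An integer RV with $\mathsf E|\xi|=e_0$ has entropy at most $(1+e_0)\log(1+e_0)+e_0\log(2/e_0)$. This bound is increasing and concave in $e_0$, so $\sum_iH(\xi_i)=O(\log k)$.

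*Remark 1.* A deterministic translation leaves the information dimension rate unchanged [3, Lemma 3]. Example 3 shows that it can raise the block entropy from $O(\log k)$ to a power of $k$.

## VI. Conclusion

For Gaussian vectors with variances at least one and $1/m$-separated components, we determined the quantized entropy within a factor of four. For stationary processes with $\sigma_k=k^{-o(1)}$, this gives the growth exponent of the block entropy in terms of the SDF, including the singular part that (1) discards. The exponent can be strictly larger than the rate-distortion function and the white-noise model predict.

Two questions remain open. We have not found the exact leading constant outside the setting of Corollary 2. For processes whose correlations approach $\pm1$ polynomially fast, we have determined the order of the entropy only under the worst translation.

## Appendix A: Proof of the Main Result

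### A. The Upper Bound

Let $\mathbf Q=[\mathbf X]_m$, and let $\Gamma$ be optimal for $r=5m$. Then

$$H(\mathbf Q)\le I(\mathbf X;\mathbf Z)+\sum_tH(Q_t|\mathbf Z).\tag{21}$$

Given $\mathbf Z$, the RV $X_t$ is Gaussian with mean $\hat X_t=\mathsf E[X_t|\mathbf Z]$ and variance $V_{tt}$. Also, $Q_t$ is determined by the bits $\mathbf 1\{X_t\ge j/m\}$, $j\in\mathbb Z$.

The binary entropy function is at most $2\sqrt{p(1-p)}\log2$. The standard Gaussian distribution function satisfies $4\Phi(x)(1-\Phi(x))\le e^{-x^2/2}$, as one sees by inscribing a disc in the square $[-|x|,|x|]^2$. Therefore

$$H(Q_t|\mathbf Z)\le\log2\sum_j\mathsf E\exp\Bigl(-\frac{(j/m-\hat X_t)^2}{4V_{tt}}\Bigr)=\log2\,\sqrt{4\pi V_{tt}}\sum_jf(j/m),$$

where $f$ is a Gaussian density of variance $C_{tt}+V_{tt}$. By (2) and (5), this is at most $\frac52m\sqrt{V_{tt}}=r^2/(2\gamma_t)$. Inserting it in (21) proves Part 1.

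The upper bound in Part 4 follows from Part 1 and Lemma 1, since the signs are a function of $[\mathbf X]_1$.

### B. Reduction to an Estimation Problem

We show that, in each of the cases (A)–(C),

$$H(\mathbf Q|\mathbf U)\ge\frac{a^2}{b(1+\kappa r)}\Psi_r(C).\tag{22}$$

Case (A) is (6), and the choices $r=m$ and $r=5m$ give the rest of Part 2. Case (B) with $r=5m$ gives Part 3, because a supremum is at least an average. Case (C) with $r=1$ completes Part 4.

Fix a minimizer $\Gamma$ for $r$. For $u>0$, let $\mathbf Z_u=\mathbf X+(u\Gamma)^{-1/2}\mathbf G$. Since $\mathbf Q$ is a function of $(\mathbf X,\mathbf U)$,

$$H(\mathbf Q|\mathbf U)\ge I(\mathbf Q;\mathbf Z_u|\mathbf U)=I(\mathbf X;\mathbf Z_u)-I(\mathbf X;\mathbf Z_u|\mathbf Q,\mathbf U).$$

The I-MMSE identity [14] states that, for $\mathbf W$ of finite variance, $I(\mathbf W;\sqrt u\,\mathbf W+\mathbf G)$ is half the integral over $(0,u)$ of the minimum mean-squared error. We apply it to $\mathbf W=\Gamma^{1/2}\mathbf X$, with and without conditioning, and let $u\to\infty$. This gives

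$$H(\mathbf Q|\mathbf U)\ge\frac12\int_0^\infty g(u)\,du,\tag{23}$$

where

$$g(u)\triangleq\mathsf E\bigl\|\Gamma^{1/2}(\mathbf X-\mathsf E[\mathbf X|\mathbf Z_u])\bigr\|^2-\mathsf E\bigl\|\Gamma^{1/2}(\mathbf X-\mathsf E[\mathbf X|\mathbf Z_u,\mathbf Q,\mathbf U])\bigr\|^2 .$$

### C. A Linear Estimator

Fix $u$, and let $\mathbf Y,\mathbf R,V$ be as in Lemma 2 with $u\Gamma$ in place of $\Gamma$. Define

$$B\triangleq V\Gamma V,\qquad P\triangleq u\Gamma^{1/2}V\Gamma^{1/2},\qquad x_t\triangleq u\gamma_t\sqrt{V_{tt}}.$$

By (3), $0\preceq P\preceq I$. Also $P^2=u^2\Gamma^{1/2}B\Gamma^{1/2}$.

Estimate $\mathbf Y$ by $V\operatorname{diag}(w_t)\mathbf R$, where $w_t=u\gamma_tz_t$ and $z_t\ge0$. By (8)–(10),

$$g(u)\ge2a\sum_tw_tB_{tt}-b\sum_{s,t}w_sw_t|B_{st}V_{st}|-b\kappa\sum_tw_t^2B_{tt}\sqrt{V_{tt}}.$$

To bound the double sum, use $z_sz_t\le(z_s^2+z_t^2)/2$, the Cauchy–Schwarz inequality, and $P^4\preceq P^2$:

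$$\sum_{s,t}w_sw_t|B_{st}V_{st}|=\frac1u\sum_{s,t}z_sz_t\bigl|(P^2)_{st}P_{st}\bigr|\le\frac1u\sum_tz_t^2\sqrt{(P^4)_{tt}(P^2)_{tt}}\le\sum_tz_t^2\,u\gamma_tB_{tt}.$$

No decay of correlations is needed in this step. We obtain

$$g(u)\ge\sum_tu\gamma_tB_{tt}\bigl(2az_t-bz_t^2(1+\kappa x_t)\bigr).$$

Optimizing each $z_t$ yields

$$g(u)\ge\frac{a^2}{b}\sum_t\frac{u\gamma_tB_{tt}}{1+\kappa x_t}.\tag{24}$$

### D. Integration over the Signal-to-Noise Ratio

Write $v_t(u)=V_{tt}$. Differentiating $V=C(I+u\Gamma C)^{-1}$ gives $v_t'=-B_{tt}$. By (3), $P_{tt}=u\gamma_tv_t$ is nondecreasing in $u$ and at most one. Hence $v_t(u)\to0$ as $u\to\infty$, and $x_t=\sqrt{u\gamma_tP_{tt}}$ is nondecreasing. By (5), $x_t=r$ at $u=1$.

It follows that $1+\kappa x_t\le1+\kappa r$ for $u\le1$, and that $1+\kappa x_t\le(1+\kappa r)x_t/r$ for $u\ge1$. Therefore

$$\begin{aligned}(1+\kappa r)\int_0^\infty\frac{-u\gamma_tv_t'}{1+\kappa x_t}\,du&\ge\int_0^1(-u\gamma_tv_t')\,du+r\int_1^\infty\frac{-v_t'}{\sqrt{v_t}}\,du\\&=\int_0^1\gamma_tv_t\,du-\gamma_tv_t(1)+2r\sqrt{v_t(1)}\\&=\int_0^1\gamma_tv_t\,du+\frac{r^2}{\gamma_t},\end{aligned}$$

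where the last step uses (5). Since $\sum_t\gamma_tv_t=\frac{d}{du}\log\det(I+u\Gamma C)$, the right-hand sides add up to $2\Psi_r(C)$. Together with (23) and (24), this proves (22). ∎

## Appendix B: Auxiliary Results

For a finite measure $F$ on $[-1/2,1/2)$, let $C_k=\int\mathbf e_\theta\mathbf e_\theta^{\mathsf H}\,dF(\theta)$. Here $\mathbf e_\theta$ has entries $e^{-\imath2\pi(t-t_0)\theta}$, $t=1,\dots,k$, and $t_0=(k+1)/2$. For a spectral measure, this is the covariance matrix of Section IV.

**Lemma 3.**

(a) $\|C_k\|\le8k\max_jp_j$.

If $F$ is a probability measure, then the following also hold.

(b) For every set $\mathcal J$ of bins and every integer $\ell\ge1$, the eigenvalues of $C_k$ other than the $\ell|\mathcal J|$ largest sum to at most $k\bigl((2^\ell/\ell!)^2+\sum_{j\notin\mathcal J}p_j\bigr)$.

(c) Inequalities (13) and (14) are valid.

*Proof:* (a) We follow Gallagher's proof of the large sieve inequality [15]. Let $\|\mathbf x\|=1$ and $\phi(\theta)=\mathbf e_\theta^{\mathsf H}\mathbf x$. On each bin,

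$$\sup|\phi|^2\le k\int|\phi|^2+2\int|\phi\phi'|.$$

By Parseval's identity, $\|\phi\|_2=1$ and $\|\phi'\|_2\le\pi k$. So the suprema over all bins add up to at most $(1+2\pi)k\le8k$.

(b) Within a bin, the phase of each entry of $\mathbf e_\theta$ differs from its value at the center by at most $\pi/2$. A Taylor expansion with $\ell$ terms thus approximates $\mathbf e_\theta$ from a fixed subspace of dimension at most $\ell$, with error at most $2^\ell/\ell!$ per entry. Add these subspaces over $j\in\mathcal J$. The trace of $C_k$ on the orthogonal complement obeys the stated bound, and Ky Fan's principle gives the claim.

(c) For (14), apply (b) with $\mathcal J=\{j:yp_j\ge1\}$ and with $\ell\le c\log(ey)$ chosen so that $y(2^\ell/\ell!)^2\le1$. Since $\|C_k\|\le k$,

$$\log\det(I+\gamma C_k)\le\ell|\mathcal J|\log(1+y)+1+y\sum_{j\notin\mathcal J}p_j .$$

This implies (14), because $S_k(y)\ge1$ for $y\ge1$.

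For (13), put $\gamma=k/\operatorname{tr}\Gamma^{-1}$, so that $y=\gamma k$. By Markov's inequality, $\mathcal T=\{t:\gamma_t\ge\gamma/2\}$ has at least $k/2$ elements. Scale $F$ down on each bin to mass $\min\{p_j,1/y\}$. Let $\tilde C$ be the principal submatrix on $\mathcal T$ of the matrix associated with this smaller measure. By monotonicity,

$$\log\det(I+\Gamma C_k)\ge\log\det(I+\gamma\tilde C/2).$$

By (a), the eigenvalues of $\gamma\tilde C/2$ lie in $[0,4]$, where $\log(1+x)\ge0.4x$. Their sum is at least $S_k(y)/4$, which proves (13). ∎

The next lemma is a standard tilting argument from large deviations theory.

**Lemma 4.** If $\chi$ exists and is differentiable on $(0,1)$, then (17) holds for every $x>0$.

*Proof:* The upper bound follows from $\min\{1,z\}\le z^q$.

For the lower bound, note that $\chi$ is convex and nonincreasing. So $\omega(q)=-\chi'(q)$ is continuous, nonnegative and nonincreasing. Fix $q$ and $\varepsilon>0$, and write $\omega=\omega(q)$. For small $h>0$,

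$$\sum_{p_j>k^{-\omega+\varepsilon}}p_j^q\le k^{h(\omega-\varepsilon)}\sum_jp_j^{q+h},\qquad\sum_{p_j<k^{-\omega-\varepsilon}}p_j^q\le k^{-h(\omega+\varepsilon)}\sum_jp_j^{q-h}.$$

By differentiability, both right-hand sides have exponent strictly less than $\chi(q)$ if $h$ is small enough. Hence at least $k^{\chi(q)+q(\omega-\varepsilon)-o(1)}$ bins have mass between $k^{-\omega-\varepsilon}$ and $k^{-\omega+\varepsilon}$. Letting $\varepsilon\downarrow0$,

$$\liminf_{k\to\infty}\frac{\log S_k(k^x)}{\log k}\ge\chi(q)+q\omega-(\omega-x)^+\ge\psi(x)-q(x-\omega)^+-(1-q)(\omega-x)^+ .$$

If $\omega(q)=x$ for some $q$, we choose that $q$. Otherwise, either $\omega<x$ throughout and we let $q\downarrow0$, or $\omega>x$ throughout and we let $q\uparrow1$. In each case the last two terms vanish. ∎
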